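# The Cost of Leading an Arbitrary No-Regret Follower in Decentralized Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning agent can seldom dictate how the agent across from it learns. We determine what this costs in the decentralized Stackelberg games of Donahue, Immorlica, Jagadeesan, Lucier and Slivkins. Against their self-tolerant benchmarks, they obtain $\tilde O(\sqrt T)$ regret for both players when the follower runs one prescribed algorithm, and they ask for a leader that handles a richer family of followers. We find the minimax regret, up to logarithmic factors, over all followers with $\tilde O(\sqrt t)$ anytime regret. It is $T^{2/3}$ if the leader sees the follower's actions. If the leader does not, the exponent depends on the number $B$ of follower actions: the regret is $T^{(6B-5)/(8B-6)}$. If the follower's mean rewards are bounded away from $1$, the optimal rates become $\sqrt T$ and $T^{(3B-4)/(4B-5)}$. Each lower bound holds for a single follower algorithm that is known to the leader.

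## 1 Introduction

A recommender system can expect its user to get better at choosing items. It cannot expect the user to follow a particular exploration schedule. A guarantee for two interacting learners is therefore most useful when it assumes only that the second one learns well.

Donahue et al. [1] model such systems as Stackelberg games between two bandit learners, and they measure the larger of the two players' regrets. They show that the Stackelberg payoffs are unattainable and propose benchmarks that forgive small errors. For their *self-tolerant* benchmarks they achieve $\tilde O(\sqrt T)$ regret, provided that the leader sees the follower's actions and the follower runs arm elimination with known phase lengths. They leave open whether a leader can accommodate more general followers [1, Section 5.2].

We answer this question for followers with $\tilde O(\sqrt t)$ anytime regret. This class is used elsewhere in [1], and it contains both UCB and arm elimination. With $A$ leader actions and a fixed number $B\ge2$ of follower actions, the minimax regret is
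$$\tilde\Theta\big(A^{1-\alpha}T^{\alpha}\big),\qquad \alpha=\frac{3k+1}{4k+2},$$
where $k$ is given in Table 1.

| | All instances | Follower's means bounded away from 1 |
|---|---|---|
| Follower's actions observed | $k=1,\ \alpha=\frac23$ | $k=0,\ \alpha=\frac12$ |
| Follower's actions hidden | $k=2B-2,\ \alpha=\frac{6B-5}{8B-6}$ | $k=2B-3,\ \alpha=\frac{3B-4}{4B-5}$ |

*Table 1: Optimal exponents. The lower bound for $k=0$ is from [1]. The other seven bounds are proved here.*

- **Lower bounds.** No leader attains $\sqrt T$ regret against all such followers. With hidden actions, the exponent runs through $7/10,\ 13/18,\ 19/26,\dots$ and tends to $3/4$ as $B$ grows (Section 3).
- **Matching algorithm.** One optimistic rule attains all four rates without knowing the follower's algorithm (Sections 4 and 5). Seeing the follower's actions is thus worth a polynomial factor. The general lower bounds of [1] hold for a centralized learner, so they cannot detect this difference.
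- **Faster learning.** When the follower's means stay away from $1$, every follower in the class must keep sampling its near-optimal actions. This restores $\sqrt T$ regret if actions are observed. If they are hidden, it lowers $k$ by exactly one (Section 5).

The dependence on $B$ has a statistical cause. A leader who sees only rewards is observing a mixture of $B$ Gaussians whose weights the follower controls. Mistakes that cost the follower almost nothing can make a good action and a bad action agree in $2B-2$ moments.

### 1.1 Related Work

The model, benchmarks and follower class all come from [1]. Bai et al. [2] study related benchmarks for a centralized learner. Yu and Chen [3] prove gap-dependent convergence when the follower runs UCB.

Lin and Chen [4] and Zhang et al. [5] show that a follower with regret $f(T)$ can cost the leader order $\sqrt{Tf(T)}$ relative to the Stackelberg value, even in a known game. That loss is the direct damage done by the follower's mistakes, which the self-tolerant benchmarks forgive. Indeed, by (2) below, a leader who knows the instance secures $\tilde O(\sqrt T)$ regret for both players. Our lower bounds come from the effect of mistakes on what the leader can learn.

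Our statistical tools come from finite Gaussian mixtures, where the optimal estimation rate depends on the number of components [6, 7]. Hermite moment estimates and moment matching are standard there. Lemma C.2 is a small-contamination version of the moment comparison theorem of Wu and Yang [7], and uses the sign-change method of [7, 8]. Kotekal and Gao [9] study location estimation when the contaminating means are unrestricted. We additionally balance mixture weights against the follower's regret, and compare mixtures at two different times (Lemma C.3).

Lemma 5.1 is a high-probability form of the change-of-measure argument showing that good bandit algorithms must explore [10]. Guo et al. [11] use a learner's exploration to infer its rewards. Letting a learner follow a script, with a no-regret algorithm as fallback, is a familiar device (see, e.g., [12]).

## 2 Model and assumptions

### 2.1 Interaction between players

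An instance consists of action sets $\mathcal A,\mathcal B$ of sizes $A,B$ and means $v_1,v_2:\mathcal A\times\mathcal B\to[0,1]$. In each of $T$ rounds, the leader pulls a *row* $a_t$, and the follower sees it and plays $b_t$. Player $i$ privately receives $v_i(a_t,b_t)$ plus independent $N(0,1)$ noise. The leader sees $b_t$ in a *WeakDSG* and does not in a *StrongDSG*. Both players know $A$, $B$ and $T$.

We treat $B\ge2$ and the parameters $\gamma,H,\kappa$ below as constants known to the leader. We assume that $2\le A\le\sqrt T$ and that $T$ is large. A tilde hides factors $(\log T)^{O(B)}$. Write
$$\eta_n=\sqrt{(\log T)/n},\qquad d=2B-2,\qquad \delta=(A/T)^{(k+1)/(4k+2)},$$
with $k$ taken from Table 1 for the setting at hand. The target rate is always $\delta T$, and
$$\delta^{(2k+1)/(k+1)}=\sqrt{A/T},\qquad \delta\le T^{-1/8}.\tag{1}$$

### 2.2 Measuring regret

The follower's *gap* is $g(a,b)=\max_{b'}v_2(a,b')-v_2(a,b)$. Let $\mathcal B_\epsilon(a)=\{b:g(a,b)\le\epsilon\}$, and let $L_\epsilon(a)$ and $U_\epsilon(a)$ be the minimum and maximum of $v_1(a,\cdot)$ over this set. Put
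$$V_\epsilon=\max_aL_\epsilon(a),\qquad \mathcal A_\epsilon=\{a:U_\epsilon(a)\ge V_\epsilon-\epsilon\}.$$
For $\gamma\in(0,1]$, the self-$\gamma$-tolerant benchmarks of [1] and the corresponding regrets are
$$\beta_i=\inf_{0\le\epsilon\le\gamma}\Big(\min_{a\in\mathcal A_\epsilon}\min_{b\in\mathcal B_\epsilon(a)}v_i(a,b)+\epsilon\Big),\qquad R_i=\beta_iT-\mathbb E\sum_t v_i(a_t,b_t).$$

The sets $\mathcal A_\epsilon$ increase and are right-continuous in $\epsilon$. Define $e(a)=\min\{\epsilon\ge0:a\in\mathcal A_\epsilon\}\le1$ and $\mathrm{err}(a,b)=\max\{e(a),g(a,b)\}$. Then $\beta_i$ is the minimum of $v_i+\mathrm{err}$ over pairs with $\mathrm{err}\le\gamma$. Since also $\beta_i\le1$,
$$\beta_i\ge\min_{a,b}\big(v_i(a,b)+\mathrm{err}(a,b)\big),\qquad R_i\le\frac1\gamma\,\mathbb E\sum_t\mathrm{err}(a_t,b_t).\tag{2}$$

### 2.3 Assumptions on the follower's algorithm

A follower algorithm is *admissible* if, for every instance and every leader, the following holds with probability at least $1-AT^{-3}$: for all $a$ and $n$, the gaps incurred in the first $n$ pulls of row $a$ sum to at most $H\sqrt{n\log T}$. This is the high-probability anytime regret condition of [1].

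We fix any $H\ge H_0(B)$, where $H_0(B)$ is a sufficiently large constant. Table 1 describes $\inf\sup\max(R_1,R_2)$, with the infimum over leaders and the supremum over admissible followers and instances.

## 3 Square-root regret is unachievable

Our main lower bound concerns hidden actions.

**Theorem 3.1.** *In StrongDSGs, there is an admissible follower such that every leader has an instance with*
$$\max(R_1,R_2)=\Omega\Big(A^{\frac{2B-1}{8B-6}}\,T^{\frac{6B-5}{8B-6}}\Big).$$

*Proof sketch.* One row is safe, and the others are bad, except that one of them may be good (Table 2). Pulling bad rows hurts the leader. Staying with the safe row when a good one exists hurts the follower.

The follower strays from its best response with probability about $\Delta/r$, using weights that match $d$ moments of the good and bad rows. This costs it about $\Delta^2/r$ per pull and leaves the leader a signal of size $\Delta r^d$. Over $T/A$ pulls, the cost is affordable and the signal is undetectable if both are at most about $\sqrt{A/T}$. Taking $r=\Delta^{1/(d+1)}$ allows $\Delta\asymp\delta$. The full proof is in Appendix B.1. ∎

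| Row | $v_1(a,\cdot)-\frac12$ | $v_2(a,\cdot)$ |
|---|---|---|
| safe | $(\Delta,\dots,\Delta)$ | $(1-\Delta,\dots,1-\Delta)$ |
| bad | $y^-=(-2\Delta,\ r,\ 2\Lambda r,\ 4\Lambda r,\dots)$ | $(1,\ 1-3\Delta,\dots,1-3\Delta)$ |
| good | $y^+=(2\Delta,\ -r,\ \Lambda r,\ 3\Lambda r,\dots)$ | $(1,\ 1-3\Delta,\dots,1-3\Delta)$ |

*Table 2: Rows for Theorem 3.1. Each vector has $B$ entries, and $\Lambda$ is a large constant.*

Observing the follower's actions does not remove the obstacle entirely.

**Theorem 3.2.** *In WeakDSGs, there is an admissible follower such that every leader has an instance with $\max(R_1,R_2)=\Omega(A^{1/3}T^{2/3})$.*

*Proof sketch.* A follower who finds an action worth $1-\delta$ can ignore all others for $\delta^{-2}$ pulls. The leader must sit through these pulls to learn anything about the row. See Appendix B.2. ∎

## 4 Main algorithm and regret bounds

Our leader is optimistic over all accounts of a row's history that fit both the data and the follower's guarantee.

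An *explanation* $E$ of $n$ pulls of a row consists of values $y_b\in[0,1]$, gaps $g_b\in[0,1]$ with minimum zero, and a sequence of $n$ follower actions. Let $f_m(b)$ be the frequency of $b$ among the first $m$ actions, and let $\mu_m$ be the distribution that places mass $f_m(b)$ at $y_b$. Let $L_\epsilon(E)$ and $U_\epsilon(E)$ be the minimum and maximum of $\{y_b:g_b\le\epsilon\}$.

Let $X_1,\dots,X_n$ be the leader's rewards on the row, and put $\Gamma=(\log T)^{B+1}$. Let $\mathrm{He}_j$ be the $j$th Hermite polynomial, so that $\mathbb E\,\mathrm{He}_j(X)=y^j$ for $X\sim N(y,1)$. An explanation is *plausible* if it satisfies the following conditions.

- **(P1)** $\sum_bf_m(b)g_b\le H\eta_m$ for all $m\le n$.
- **(P2, StrongDSG)** $\big|\frac1m\sum_{i\le m}\mathrm{He}_j(X_i)-\int y^j\,d\mu_m\big|\le\Gamma\eta_m$ for all $m\le n$ and $j\le d+1$.
- **(P2, WeakDSG)** The action sequence is the observed one. If $b$ was played $j\ge1$ times, then $y_b$ is within $4\eta_j$ of the leader's average reward from $b$.

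**PlausibleUCB($\theta$).** The index of a row is the supremum of $L_\theta(E)$ over its plausible explanations, or $0$ if there are none. In each round, pull a row of largest index.

**Theorem 4.1.** *Against every admissible follower and on every instance, PlausibleUCB($\delta$) guarantees*
$$\max(R_1,R_2)=\begin{cases}\tilde O\big(A^{\frac{2B-1}{8B-6}}T^{\frac{6B-5}{8B-6}}\big)&\text{in StrongDSGs},\\[2pt] \tilde O\big(A^{1/3}T^{2/3}\big)&\text{in WeakDSGs}.\end{cases}$$

*Proof sketch.* The distribution functions of two $B$-point distributions cross at most $d$ times. We test their difference against the polynomial that vanishes at the crossings. This shows that, after $\tilde O(\delta^{-2})$ initial pulls, a row's index exceeds $U_\delta(a)$ by at most $\tilde O(n^{-1/2}\delta^{-d/(d+1)})$. With observed actions the excess is $\tilde O(n^{-1/2})$. Optimism turns these into bounds on $e(a_t)$, and (2) then controls both regrets. See Appendix C. ∎

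## 5 A relaxed setting with faster learning

The followers in Section 3 exploit their knowledge that no mean exceeds $1$. We now determine how much of the difficulty survives without this.

An instance has *headroom* $\kappa\in(0,1)$ if $v_2\le1-\kappa$ everywhere. Admissibility still refers to all instances, so the follower cannot rely on this promise. Set
$$\rho=\min\Big\{\frac{\kappa}{2H+2},\ \frac1{400(2H+2)^2}\Big\}.$$

**Lemma 5.1.** *Fix a leader, an admissible follower and an instance with headroom $\kappa$. With probability $1-O(T^{-3/4})$, the following holds for all $a,b,m$ with $g(a,b)\le\eta_m\le\rho$. If row $a$ is pulled at least $m$ times, then $b$ is played in at least $\rho m$ of its first $m$ pulls.*

The proof is in Appendix C.1. In this setting we add a third condition for plausibility.

- **(P3)** $f_m(b)\ge\rho$ whenever $m\le n$ and $g_b\le\eta_m\le\rho$.

**Theorem 5.2.** *On instances with headroom $\kappa$, against every admissible follower, PlausibleUCB($0$) guarantees $\max(R_1,R_2)=\tilde O(\sqrt{AT})$ in WeakDSGs. In StrongDSGs, PlausibleUCB($\delta$) guarantees*
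$$\max(R_1,R_2)=\tilde O\Big(A^{\frac{B-1}{4B-5}}T^{\frac{3B-4}{4B-5}}\Big).$$

*Proof sketch.* With observed actions, the best response is always well sampled. With hidden actions, an action that is rare now must have been frequent earlier, unless its gap is large. Using the moments from both times saves one degree in the test polynomial. See Appendix C. ∎

Both rates are optimal. For WeakDSGs, [1, Section 5.2] shows that every pair of algorithms has $\max(R_1,R_2)=\Omega(\sqrt{(A-1)BT})$ on some instance. The instances in that proof have all means $O(\sqrt{AB/T})$, so they have headroom. For StrongDSGs, we prove the following in Appendix B.3.

**Theorem 5.3.** *In StrongDSGs, there is an admissible follower such that every leader has an instance with headroom $\kappa$ and*
$$\max(R_1,R_2)=\Omega\Big(A^{\frac{B-1}{4B-5}}T^{\frac{3B-4}{4B-5}}\Big).$$

## 6 Discussion

A follower can learn its best responses at the optimal rate and still slow the system down polynomially. The leader limits the damage by reading higher moments of the rewards. If the rewards reveal only a mean, two follower actions already force the limiting exponent (Appendix D).

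**Proposition 6.1.** *If the leader's rewards are Bernoulli, the minimax regret in StrongDSGs over all instances is $\tilde\Theta(A^{1/4}T^{3/4})$ for every $B\ge2$.*

We have not optimized logarithmic factors or running time, and we do not treat $B$ or $1/\gamma$ growing with $T$. Our hard followers are constructed for the purpose. It would be interesting to know whether a standard bandit algorithm is equally hard to lead.

# Appendix

## A Auxiliary lemmas

### A.1 Guarded followers

A *script* is a random sequence of follower actions. The *guarded follower* draws an independent copy of the script for each row and plays it on successive pulls of that row.

After $n$ pulls of a row, let $n_b$ count the plays of $b$. The follower forms an interval $[l_b,u_b]$ of radius $4\eta_{n_b}$ around its empirical mean for $b$, with endpoints clipped to $[0,1]$. Unplayed actions get $[0,1]$, and we set $\eta_0=\infty$. The guard *fires* the first time that
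$$\hat S_n:=\sum_bn_b\big(\max_{b'}u_{b'}-l_b\big)>\tfrac H2\sqrt{n\log T}.$$
From then on, the follower runs a fresh copy of UCB on that row, with radius $4\eta_j$ after $j$ samples.

For a row with gaps $g_b$ and best follower mean $v^*$, put
$$S_n=\sum_bn_bg_b,\qquad D_n=\min\Big\{1-v^*,\ \max_b(8\eta_{n_b}-g_b)\Big\}.$$
A script is *affordable* on the row if, with probability $1-O(T^{-3})$, we have $S_n+nD_n\le C_B\sqrt{n\log T}$ for all $n\le T$. Here $C_B$ depends only on $B$.

**Lemma A.1.** *If $H\ge36\sqrt B+2C_B$, every guarded follower is admissible. On a row where its script is affordable, the guard fires with probability $O(T^{-3})$.*

*Proof.* By the Gaussian tail bound, all intervals used on a row, including those of UCB, are correct with probability at least $1-4BT^{-7}$. Assume this holds. Then $\max_{b'}u_{b'}\le v^*+D_n$, and each $l_b$ is within $8\eta_{n_b}$ of the true mean. By Cauchy–Schwarz,
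$$S_n\le\hat S_n\le S_n+nD_n+8\sqrt{Bn\log T}.$$
The right inequality gives the second claim.

By the left inequality, the scripted pulls among the first $n$ have total gap at most $\frac H2\sqrt{n\log T}+1$. When UCB plays an action with $j\ge1$ samples, that action has gap at most $8\eta_j$. So UCB adds at most $\min(n,B)+16\sqrt{Bn\log T}$, and the total is at most $H\sqrt{n\log T}$. ∎

### A.2 Matching moments

Take points $z_0<\dots<z_j$ in $[0,1]$ with $1\le j<2B$, and let $\omega(z_i)=\prod_{l\ne i}|z_i-z_l|^{-1}$. For smooth $h$, the mean value theorem for divided differences gives
$$\sum_i(-1)^{j-i}\omega(z_i)h(z_i)=h^{(j)}(\zeta)/j!\quad\text{for some }\zeta\in[0,1].\tag{3}$$
Taking $h=1$ shows that the even-indexed and odd-indexed points have the same total $\omega$-mass, which we call $1/\lambda$. Normalizing gives two probability distributions, the *alternating pair* with parameter $\lambda$.

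**Lemma A.2.** *After convolution with $N(0,1)$, an alternating pair has KL divergence $O(\lambda^2)$. The average of two pairs with parameters $\lambda,\lambda'$ has divergence $O((\lambda+\lambda')^2)$.*

*Proof.* Let $\varphi$ be the standard normal density, and let $M(x)=\max_{j<2B,\,\zeta\in[0,1]}|\varphi^{(j)}(x-\zeta)|$. By (3), the two densities differ by at most $\lambda M(x)$, or by at most $(\lambda+\lambda')M(x)$ for the average. Both densities are at least $m(x)=\min_{\zeta\in[0,1]}\varphi(x-\zeta)$. The claim follows from $\mathrm{KL}\le\chi^2$ and $\int M^2/m<\infty$. ∎

### A.3 Reduction to testing one row

Each construction specifies a script and three types of row: safe, bad and good. In instance $\mathcal I_0$, row $a_0$ is safe and all others are bad. For $a\ne a_0$, instance $\mathcal I_a$ makes row $a$ good.

Our scripts are affordable on bad and good rows. By Lemma A.1, disabling the guard on these rows changes each regret by $o(1)$, so we disable it in the analysis.

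The follower treats rows independently. We may therefore draw in advance, independently for each row, its *transcript*: what the leader would observe on successive pulls.

**Lemma A.3.** *Suppose that:*

1. *the first $N$ entries of bad and good transcripts have total variation distance at most $3/4$;*
2. *in $\mathcal I_0$, one player's regret is at least $\ell$ times the expected number of pulls outside $a_0$;*
3. *in each $\mathcal I_a$, the follower's regret is at least $\ell'$ times the expected number of pulls of $a_0$.*

*Then one of these instances has $\max(R_1,R_2)\ge\frac1{32}\min\{\ell(A-1)N,\ \ell T,\ \ell'T\}$.*

*Proof.* By condition 2, we may assume that the expected number of pulls outside $a_0$ in $\mathcal I_0$ is below $\min\{(A-1)N,T\}/32$. Some row $a\ne a_0$ then has at most $N/32$ expected pulls.

Consider the event that $a_0$ is pulled at least $T/2$ times and $a$ at most $N$ times. By Markov's inequality, its probability in $\mathcal I_0$ is at least $29/32$. It depends on the transcript of $a$ only through the first $N$ entries, so its probability in $\mathcal I_a$ is at least $5/32$. Now apply condition 3. ∎

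## B Proofs of regret lower bounds

### B.1 Proof of Theorem 3.1

Use Table 2 with $\Delta=c\delta$, $r=\Delta^{1/(d+1)}$ and $N=\lceil T/A\rceil$. We choose $\Lambda\ge2$ and then $c\le1$ below, both depending only on $B$. By (1), we have $r=o(1)$, $\Delta/r=o(1)$ and
$$\Delta r^d=\Delta^2/r\le2c/\sqrt N.\tag{4}$$

**Weights.** The entries of $y^+$ and $y^-$ interlace:
$$-r<-2\Delta<2\Delta<r<\Lambda r<2\Lambda r<\dots<(2B-4)\Lambda r.$$
The multiples of $\Lambda r$ are absent if $B=2$. Let $w^+,w^-$ be the alternating pair on these points shifted by $1/2$, with coordinates ordered as in $y^+,y^-$.

Put $\Pi=(2B-4)!\,(\Lambda r)^{2B-4}$. With implied constants independent of $\Lambda$,
$$\omega(\pm2\Delta)=\frac{1+o(1)}{4\Delta r^2\Pi},\qquad \omega(\pm r)=\frac{1+O(1/\Lambda)+o(1)}{2r^3\Pi},\qquad \omega(j\Lambda r)=O\Big(\frac1{(\Lambda r)^3\Pi}\Big).$$
Hence $\lambda=(1+o(1))\,4\Delta r^2\Pi$, and for both signs
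$$w_1^\pm=1-O\Big(\frac\Delta r\Big),\qquad w_2^\pm=\big(1+O(1/\Lambda)+o(1)\big)\frac{2\Delta}r,\qquad w_j^\pm=O\Big(\frac\Delta{\Lambda^3r}\Big)\quad(j\ge3).$$
It follows that $\langle w^\pm,y^-\rangle=O(\Delta/\Lambda)+o(\Delta)$. Fix $\Lambda$ so large that
$$\langle w^+,y^-\rangle\le\Delta/2\quad\text{and}\quad\langle w^-,y^-\rangle\le\Delta/2.\tag{5}$$

**Script.** Draw a uniform sign $s$. Play $N$ independent draws from $w^s$, and then play $b_1$ forever.

On bad and good rows, $v^*=1$, so $D_n\le0$. By a Chernoff bound, with probability $1-O(T^{-3})$, for every $n$ the first $n$ entries contain $O(\min(n,N)\Delta/r+\log T)$ actions other than $b_1$. Each has gap $3\Delta$, so (4) gives $S_n=O(\sqrt n)$. The script is affordable.

**Condition 1.** Compare a bad row with sign $-$ to a good row with sign $+$. By Lemma A.2 and (4), their first $N$ rewards have divergence $O(N\Delta^2r^{2d})=O(c^2)$. For small $c$, Pinsker's inequality bounds their distance by $1/2$. Each sign has probability $1/2$, so the unconditional distance is at most $3/4$.

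**Condition 2.** For $\epsilon<3\Delta$, a bad row has $U_\epsilon=\frac12-2\Delta$, while $V_\epsilon\ge\frac12+\Delta$. Thus bad rows have $e\ge3\Delta$. All their leader means are at least $\frac12-2\Delta$, so (2) gives $\beta_1\ge\frac12+\Delta$ in $\mathcal I_0$.

By (5), given the signs and the past, each pull of a bad row has expected leader reward at most $\frac12+\frac\Delta2$. So $\ell=\Delta/2$ works.

**Condition 3.** In $\mathcal I_a$, we have $V_\epsilon=\frac12+2\Delta$ for $\epsilon<\Delta$, so $e(a_0)\ge\Delta$. Every pair outside the safe row has $v_2+g=1$. By (2), $\beta_2\ge1$, so $\ell'=\Delta$ works.

Since $(A-1)N\ge T/2$, Lemma A.3 gives regret $\Omega(\delta T)$. ∎

### B.2 Proof of Theorem 3.2

Here $\delta=(A/T)^{1/3}$. Let $N=\lfloor\delta^{-2}\rfloor$, and use the following rows.

| Row | $v_1(a,\cdot)$ | $v_2(a,\cdot)$ |
|---|---|---|
| safe | $(\frac12,\dots,\frac12)$ | $(1-\delta,\dots,1-\delta)$ |
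| bad | $(0,0,\dots,0)$ | $(1-\delta,1,\dots,1)$ |
| good | $(0,1,\dots,1)$ | $(1-\delta,1,\dots,1)$ |

The script plays $b_1$ for $N$ pulls and $b_2$ afterwards. It is affordable because $D_n\le0$ and $S_n\le\delta\min(n,N)\le\sqrt n$. Bad and good transcripts, including the follower's actions, have the same law for $N$ pulls.

In $\mathcal I_0$, bad rows have $e=\frac12$. Hence $\beta_1\ge\frac12$, and $\ell=\frac12$ works. In $\mathcal I_a$, we have $V_\epsilon=1$ for $\epsilon<\delta$, so $e(a_0)\ge\delta$. Hence $\beta_2\ge1$, and $\ell'=\delta$ works. Since $A\delta^{-2}=\delta T$, Lemma A.3 gives regret $\Omega(\delta T)$. ∎

### B.3 Proof of Theorem 5.3

Now $k=d-1$. Let $N=\lceil T/A\rceil$ and $r=(\delta/\log T)^{1/d}$. By (1) and $d\ge2$,
$$N\asymp\delta^{-4+2/d},\qquad \delta/r=o(1),\qquad \delta^2/r=O\big(\sqrt{(\log T)/N}\big).\tag{6}$$
The following rows have headroom $\kappa$ for large $T$.

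| Row | $v_1(a,\cdot)-\frac12$ | $v_2(a,\cdot)$ |
|---|---|---|
| safe | $(0,\dots,0)$ | $(3\delta,\dots,3\delta)$ |
| bad | $y^-=(-3\delta,-2r,-4r,\dots,-dr)$ | $(2\delta,\delta,\dots,\delta)$ |
| good | $y^+=(3\delta,-r,-3r,\dots,-(d-1)r)$ | $(4\delta,3\delta,\dots,3\delta)$ |

**Weights.** The entries of $y^\pm$ again interlace. Let $w^\pm$ be their alternating pair. We have $\omega(\pm3\delta)\asymp1/(\delta r^d)$ and $\omega(-jr)\asymp r^{-d-1}$. Hence $\lambda=O(\delta r^d)$ and $w_1^\pm=1-O(\delta/r)$.

Let $\tilde w^\pm$ be the alternating pair after deleting the point $3\delta$, with $\tilde w_1^+=0$. Every remaining point has $\omega\asymp r^{-d}$. So $\lambda'=O(r^d)$, and every remaining point has weight $\Omega(1)$.

Consequently, all coordinates of $\bar w^\pm=(w^\pm+\tilde w^\pm)/2$ are at least $2\sigma$, for some $\sigma>0$ depending only on $B$.

**Script.** Let $n_0=\lceil64\log T/(\sigma\delta^2)\rceil$, which is less than $N$ by (6). Draw a uniform sign $s$. Play independent draws from $\bar w^s$ for $n_0$ pulls, then from $w^s$ until pull $N$, and then play $b_1$ forever.

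By Chernoff bounds, for a constant $C$ depending only on $B$, the following hold with probability $1-O(T^{-3})$.

- For $C\log T\le n\le n_0$, every action has $n_b\ge\sigma n$.
- For $n>n_0$, entries $n_0+1,\dots,n$ contain $O(\min(n,N)\delta/r+\log T)=o(n)$ actions other than $b_1$.

All actions other than $b_1$ have gap $\delta$. By (6),
$$S_n\le\delta\min(n,n_0)+O\big(\min(n,N)\delta^2/r+\delta\log T\big)=O(\sqrt{n\log T}).$$

We also have $D_n=O(\eta_n)$. For $n<C\log T$ this follows from $D_n\le1$, and up to $n_0$ it follows from $n_b\ge\sigma n$. After $n_0$, action $b_1$ has at least $\sigma n/2$ plays, and every other action has $8\eta_{n_b}\le\delta=g_b$. So the script is affordable.

**Condition 1.** By Lemma A.2, a bad row with sign $-$ and a good row with sign $+$ have divergence
$$O\big(n_0r^{2d}+N\delta^2r^{2d}\big)=O\big(1/\log T+N\delta^4\big)=o(1)$$
over $N$ pulls. As in B.1, the unconditional distance is at most $3/4$.

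**Conditions 2 and 3.** Bad rows have $U_\epsilon\le\frac12-3\delta$ and $V_\epsilon\ge\frac12$ for all $\epsilon$. They therefore have $e\ge3\delta$ and $v_2+\mathrm{err}\ge4\delta$. In $\mathcal I_0$, (2) gives $\beta_2\ge3\delta$, so $\ell=\delta$ works for the follower.

In $\mathcal I_a$, we have $V_\epsilon=\frac12+3\delta$ for $\epsilon<\delta$, so $e(a_0)\ge\delta$. The good row has $v_2+g=4\delta$. Hence $\beta_2\ge4\delta$, and $\ell'=\delta$ works. Lemma A.3 gives regret $\Omega(\delta T)$. ∎

## C Proofs of regret upper bounds

### C.1 Proof of Lemma 5.1

Fix $a,b,m$ with $g(a,b)\le\eta_m\le\rho$. Let $W$ be the event that row $a$ reaches $m$ pulls and $b$ is played in fewer than $\rho m$ of them.

Raise $v_2(a,b)$ by $\tau=(2H+2)\eta_m\le\kappa$. This gives a valid instance, whose law we denote by $\mathbb P'$. In it, every other action in row $a$ has gap at least $(2H+1)\eta_m$. On $W$, such actions fill more than half of the first $m$ pulls, so the total gap exceeds $Hm\eta_m$. Admissibility gives $\mathbb P'(W)\le AT^{-3}$.

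At the $m$th pull of $a$, the log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ is $\sum_{j\le J}(\tau^2/2-\tau Z_j)$. Here $J$ counts the plays of $(a,b)$, and the $Z_j$ are the follower's noises on those plays under $\mathbb P$.

On $W$ we have $J<\rho m$, and $\rho m\tau^2\le(\log T)/400$. The Gaussian maximal inequality gives
$$\mathbb P\Big(\max_{i\le\rho m}\sum_{j\le i}(-\tau Z_j)>\tfrac18\log T\Big)\le T^{-3}.$$
Outside this event, the likelihood ratio on $W$ is at most $T^{1/4}$. So $\mathbb P(W)\le AT^{-11/4}+T^{-3}$. A union bound over the $ABT$ triples, with $A^2\le T$, completes the proof. ∎

### C.2 Clean event

The *true explanation* of a row consists of its actual leader means, gaps and actions. The clean event is that the true explanation of every row is plausible at all times.

**Lemma C.1.** *The clean event has probability $1-O(T^{-3/4})$.*

*Proof.* Admissibility gives (P1), and Lemma 5.1 gives (P3) when it is required. In WeakDSGs, (P2) follows from the Gaussian tail bound and a union bound.

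For StrongDSGs, fix a row and $j\le2B-1$. Let $Y_i$ be $\mathrm{He}_j(X_i)$ minus the $j$th power of the leader's mean on the $i$th pull, and set $Y_i=0$ if that pull never occurs. These are martingale differences with $\|Y_i\|_q=O(q^{j/2})$ for $q\ge2$. Burkholder's inequality [13] gives
$$\Big\|\sum_{i\le m}Y_i\Big\|_q\le q\,\Big\|\Big(\sum_{i\le m}Y_i^2\Big)^{1/2}\Big\|_q=O\big(q^{B+1/2}\sqrt m\big).$$
Take $q=4\log T$. By Markov's inequality, the absolute value of the sum exceeds $m\Gamma\eta_m$ with probability at most $T^{-4}$. Finish with a union bound over rows, $j$ and $m$. ∎

### C.3 Comparing two explanations

**Notation.** Consider a StrongDSG and two plausible explanations $E,E'$ of the same $n$ pulls. Write
$$\mu=\mu_n,\quad \mu'=\mu'_n,\quad U=U_\delta(E),\quad L=L_\delta(E'),\quad p=H\eta_n/\delta,\quad \xi=2\Gamma\eta_n.$$
Assume that $U<L$ and $p\le1/4$. By (P1) and Markov's inequality, $\mu((U,1])\le p$ and $\mu'([0,L))\le p$. So the step function $F(y)=\mu([0,y])-\mu'([0,y])$ satisfies
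$$F\ge-p\ \text{ on }[0,1],\qquad F\ge\tfrac12\ \text{ on }[U,L).\tag{7}$$
The two distributions have at most $2B$ atoms in total, and $F$ vanishes outside their range. Hence $F$ changes sign at most $d$ times.

By (P2), every polynomial $P$ of degree at most $d+1$ with $O(1)$ coefficients satisfies
$$\Big|\int P\,d(\mu'_m-\mu_m)\Big|=O(\Gamma\eta_m)\qquad\text{for all }m\le n.\tag{8}$$

**Lemma C.2.** *If $F$ changes sign at most $j$ times, where $1\le j\le d$, then*
$$L-U=O\big(\xi+p^{j/(j+1)}\xi^{1/(j+1)}\big).$$

*Proof.* Let $Q$ be the monic polynomial with one root at each sign change, so that $FQ$ has constant sign. Integration by parts and (8) give
$$\int_0^1|FQ|=\Big|\int_0^1FQ\Big|=O(\xi),\qquad \Big|\int_0^1F\Big|=O(\xi).$$
Fix $s\in(0,1]$. The points within distance $s$ of a root have measure at most $2js$, and elsewhere $|Q|\ge s^j$. By (7), the negative part of $F$ satisfies
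$$\int F_-\le2jps+O(\xi s^{-j}).$$
Also $(L-U)/2\le\int F_+\le\int F_-+O(\xi)$. Take $s=\min\{1,(\xi/p)^{1/(j+1)}\}$. ∎

With headroom, the bound for $d-1$ sign changes holds even when there are $d$.

**Lemma C.3.** *Suppose that both explanations satisfy (P3), and that $p\le\min\{\rho/4,1/K\}$ with $K=2^{d+5}$. Then*
$$L-U=O\big(\xi+p^{(d-1)/d}\xi^{1/d}\big).$$

*Proof.* By Lemma C.2, we may assume that $F$ changes sign exactly $d$ times. Then there are $2B$ distinct atoms, each belonging to exactly one action of one explanation. Moreover, $F$ alternates in sign on the intervals between consecutive atoms.

Let $[z,z')$ be the interval that contains $[U,L)$, and put $c=z'-z\ge L-U$. Call the $d$ atoms other than $z,z'$ *minor*.

Since $F(z')\le0$, (7) gives $\mu'(\{z'\})\ge\frac12$. Since also $F\le0$ just to the left of $z$,
$$\mu([0,z))\le\mu'([0,z))\le p,\qquad \mu'((z',1])\le\mu((z',1])\le p.$$
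Thus each minor atom has mass at most $p$, and their total mass is at most $4p$.

Put $s=c/(Kp)$. Call a minor atom *near* if its distance from $z'$ is less than $s$, and *far* otherwise. We show that
$$c\,\min(1,s)^{d-1}=O(\xi).\tag{9}$$
Substituting the value of $s$ into (9) gives the lemma.

*Case 1: some minor atom is near.* Let $Q$ be monic with the far atoms as its roots, and let $P(y)=(y-z)Q(y)$. Then $\deg Q\le d-1$, so $|Q(z')|\ge\min(1,s)^{d-1}$.

Every near atom $u$ satisfies $|Q(u)|\le2^d|Q(z')|$ and $|u-z|\le s+c$. Therefore
$$\Big|\int P\,d(\mu'-\mu)\Big|\ge|Q(z')|\Big(\frac c2-4p\,2^d(s+c)\Big)\ge\frac c4\,|Q(z')|.$$
Now (8) gives (9).

*Case 2: all minor atoms are far.* Pick a minor atom $u$. Let $Q$ be monic with the other $d-1$ minor atoms as its roots, and again let $P(y)=(y-z)Q(y)$. This polynomial vanishes at every atom except $u$ and $z'$, and $|P(z')|\ge cs^{d-1}$.

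Let $g$ and $f_m$ be the gap and frequencies of the action at $u$, in its own explanation. We have $f_n\le p<\rho$ and $\eta_n\le p<\rho$. So (P3) forces $g>\eta_n$. We claim that
$$\rho\,|P(u)|\le|P(z')|+O(\Gamma g).\tag{10}$$
If $g>\rho/2$, this holds because $|P(u)|\le1$. Otherwise, let $m$ be the largest integer with $\eta_m\ge g$. Then $1\le m<n$ and $\eta_m\le\sqrt2\,g\le\rho$. By (P3), $f_m\ge\rho$, and (8) at time $m$ gives (10).

Now apply (8) at time $n$, followed by (10):
$$\tfrac12|P(z')|\le f_n|P(u)|+O(\xi)\le\frac{f_n}\rho|P(z')|+O(\Gamma f_ng+\xi).$$
We have $f_n/\rho\le1/4$, and (P1) gives $f_ng\le H\eta_n$. Hence $|P(z')|=O(\xi)$, which proves (9). ∎

### C.4 Proof of Theorems 4.1 and 5.2

The algorithm uses $\theta=\delta$ if $k\ge1$ and $\theta=0$ if $k=0$. For a large constant $C$, define
$$\epsilon_n=\theta+C\,\Gamma\eta_n\,\delta^{-k/(k+1)},\qquad n_*=\begin{cases}\lceil C\delta^{-2}\log T\rceil&\text{if }k\ge1,\\ \lceil C\log T\rceil&\text{if }k=0.\end{cases}$$

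**Accuracy of the index.** We claim that any two plausible explanations $E,E'$ of $n\ge n_*$ pulls satisfy
$$L_\theta(E')\le U_{\epsilon_n}(E)+\epsilon_n.\tag{11}$$
For $k\ge1$, taking $C$ large makes $p=H\eta_n/\delta$ smaller than any required constant.

*StrongDSGs.* Apply Lemma C.2 with $j=d$, or Lemma C.3 if there is headroom. In both cases, $L_\delta(E')-U_\delta(E)\le O(\Gamma\eta_n\delta^{-k/(k+1)})$.

*WeakDSGs without headroom.* The two explanations share their action sequence. By (P1), the actions with both $g_b\le\delta$ and $g_b'\le\delta$ have total frequency at least $1-2p\ge1/2$. One of them has frequency at least $1/(2B)$. For that action, (P2) gives
$$L_\delta(E')\le y_b'\le y_b+8\sqrt{2B}\,\eta_n\le U_\delta(E)+8\sqrt{2B}\,\eta_n.$$

*WeakDSGs with headroom.* Choose $b$ with $g_b'=0$. Since $\eta_n\le\rho$, (P3) for $E'$ gives $f_n(b)\ge\rho$. Then (P1) for $E$ gives $g_b\le H\eta_n/\rho\le\epsilon_n$. By (P2),
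$$L_0(E')\le y_b'\le y_b+8\eta_n/\sqrt\rho\le U_{\epsilon_n}(E)+\epsilon_n.$$

This proves (11) in all four settings.

**Regret of both players.** Assume the clean event. The row that maximizes $L_\theta(a)$ always has index at least $V_\theta$, and hence so does the chosen row $a_t$. Suppose that $a_t$ has already been pulled $n\ge n_*$ times. Apply (11) with $E$ the true explanation, and take the supremum over $E'$:
$$U_{\epsilon_n}(a_t)+\epsilon_n\ge V_\theta\ge V_{\epsilon_n}.$$
Thus $e(a_t)\le\epsilon_n$. Sum over rows using Cauchy–Schwarz, and bound the follower's gaps by (P1):
$$\sum_t\mathrm{err}(a_t,b_t)\le An_*+\theta T+O\big(\Gamma\delta^{-k/(k+1)}\sqrt{AT\log T}\big)+H\sqrt{AT\log T}.$$

By (1), $\delta^{-k/(k+1)}\sqrt{AT}=\delta T$. For $k\ge1$ we have $\delta^3\ge A/T$, so $An_*=\tilde O(\delta T)$. For $k=0$ the same bound holds because $A\le\sqrt{AT}=\delta T$.

The complement of the clean event contributes $O(T^{1/4})$ in expectation. By (2), both regrets are $\tilde O(\delta T)$. ∎

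## D Proof of Proposition 6.1

Put $\delta=(A/T)^{1/4}$.

**Lower bound.** Repeat Appendix B.1 with $\Delta=\delta$, $y^-=(-2\Delta,\frac14,\dots,\frac14)$ and $y^+=-y^-$. For both signs, use the distribution $w$ on $\{b_1,b_2\}$ with $\langle w,y^-\rangle=0$.

It has $w_2\le8\Delta$, and $\Delta^2=O(N^{-1/2})$, so the script is affordable. The first $N$ rewards are independent fair coins on both bad and good rows. Conditions 2 and 3 of Lemma A.3 are verified exactly as in B.1. The regret is therefore $\Omega(\delta T)$.

**Upper bound.** Run PlausibleUCB($\delta$), keeping only $j=1$ in (P2). Lemma C.1 still applies, since $\mathrm{He}_1(x)=x$. By (7),
$$(L-U)/2\le\int F_+\le\xi+p.$$
So (11) holds for $n\ge C\delta^{-2}\log T$ with $\epsilon_n=\delta+C\Gamma\eta_n/\delta$. The summation in C.4 gives regret
$$\tilde O\big(A\delta^{-2}+\delta T+\sqrt{AT}/\delta\big)=\tilde O\big(A^{1/4}T^{3/4}\big).\qquad∎$$
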